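# Capture Region of a Missile with Time-Varying Speed against a Stationary Target – Exact Limits for All Guidance Laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far the capture region of pure proportional navigation (PPN) against a stationary target can be enlarged by any guidance law. The missile is a point without lag, in the plane or in space, with bounded lateral acceleration and a prescribed continuous positive speed. First, for every such speed history, the exact capture region is reduced to the sign of one explicit function of one variable. Then, a necessary and sufficient condition is given for capture from every state at every time. For constant axial acceleration $a>0$ and constant lateral limit $\alpha$, it holds exactly when $2a/\alpha<\lambda_*=0.27441\ldots$, where $\lambda_*e^{3\pi\lambda_*/2}=1$. At this threshold the planar set of unreachable targets jumps from the empty set to a heart-shaped region of area about $24.2R_0^2$, where $R_0$ is the initial turning radius. Finally, saturated PPN is compared with these limits.

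## 1 Introduction

The capture behavior of PPN at constant speed is classical [1], [2]. In Ref. [3], Liu, Li and Liang work in the arc-length domain and show that, against a stationary target, the unsaturated PPN path does not depend on the speed history. They treat a lateral acceleration limit $\alpha$ by requiring the PPN curvature to stay below $\alpha/\max v_m^2$. The resulting capture region, their Eq. (37), is a sufficient condition for one guidance law. It leaves open whether an excluded state is lost because of PPN, because of the use of the maximum speed, or because no admissible path exists.

Variable-speed PPN is also analyzed qualitatively in Ref. [4]. Hard time-varying acceleration bounds are treated in Refs. [5] and [6], using kinematics linearized about a collision course. For a constant curvature bound, the nonlinear problem is well understood. Every point can be reached [7], and the fixed-time reachable sets are studied in Ref. [8] for the plane and Ref. [9] for space. Those results do not decide reachability when the turning radius grows during the maneuver.

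This paper solves the nonlinear problem for an arbitrary continuous positive curvature bound that depends on arc length. Theorem 1 gives the exact capture region. Theorem 2 characterizes the speed histories for which that region is always the whole state space. Theorem 3 gives the sharp acceleration threshold and the exact unreachable set above it. To my knowledge these results are new.

Several ingredients are classical. Turning away before turning back is the swerve maneuver of Isaacs [10], and the proof of Theorem 3 is a barrier argument of his type. The angle comparison in Lemma 2 follows the usual proof of Schur's theorem [11]. Proposition 1(a) is a form of the Tait–Kneser nesting of osculating circles [12]. The number $\lambda_*$ is the known parameter of a logarithmic spiral that is its own evolute [13], and the same spiral occurs for steepest-descent and self-approaching curves [14], [15]. After scaling, the constant-acceleration model is a planar Bloch equation. Reachable sets of such equations under bounded control are studied in Ref. [16].

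## 2 Problem Formulation

The missile position $\boldsymbol r_m$ and the fixed target $\boldsymbol r_t$ lie in $\mathbb R^2$ or $\mathbb R^3$. The speed $v_m(t)$ and the lateral limit $\alpha(t)$ are continuous, positive and independent of the steering. The arc length $s=\int_0^t v_m\,dt$ is assumed to tend to infinity, and a prime denotes $d/ds$. Define

$$R(s)=\frac{v_m^2}{\alpha},\qquad \kappa(s)=\frac1{R(s)},\qquad \psi(s)=\int_0^s\kappa(\xi)\,d\xi. \tag{1}$$

A path is *admissible* if its unit tangent $\boldsymbol t_m$ is locally Lipschitz and $|\boldsymbol t_m'|\le\kappa$ almost everywhere. There is no lag, field-of-view limit or obstacle.

Let $r$ be the relative distance, and let $\theta\in[0,\pi]$ be the unsigned leading angle between $\boldsymbol t_m$ and the line of sight (LOS). A state $(r_0,\theta_0)$ with $r_0>0$ is *capturable* if some admissible path has $r(L)=0$ at a finite length $L$. States with $\theta_0=0$ are captured by straight flight, so $\theta_0>0$ is assumed.

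While $r>0$, the relative motion satisfies, almost everywhere,

$$r'=-\cos\theta,\qquad \theta'=\frac{\sin\theta}{r}-u,\qquad |u|\le\kappa. \tag{2}$$

For $0<\theta<\pi$, this follows by differentiating $\cos\theta$. Here $u$ is the component of $\boldsymbol t_m'$ along the unit normal on the side of the target. On the set where $\theta\in\{0,\pi\}$ we have $\theta'=0$ almost everywhere, and we put $u=0$. Since the path is $C^1$, $\theta\to0$ as the first capture is approached.

For any Lipschitz function $\chi$, Eq. (2) gives the identity

$$\big[r\sin(\theta-\chi)\big]'=\sin\chi-(u+\chi')\,r\cos(\theta-\chi). \tag{3}$$

Two planar maneuvers will be used.

- The *hard turn* has curvature $\kappa$ and a fixed turning direction, initially toward the target. If $\theta=\pi$, either direction may be taken.
- The *retreat* has $u=-\kappa$ until $\theta$ first equals $\pi$, at a length $s_a\le\infty$, and $u=0$ afterwards.

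The state along the retreat is denoted by $(\bar r,\bar\theta)$. The angle $\bar\theta$ is nondecreasing, so $\bar r$ never vanishes. Moreover,

$$\bar\theta(s)\ge\theta_0+\psi(s)\quad(s\le s_a). \tag{4}$$

During a hard turn, let $x$ and $y$ be the forward and signed lateral coordinates of the target. Then $y'=-\kappa x$, and $y>0$ just after the start. At the next zero of $y$, if there is one, we have $y'\le0$ and hence $x\ge0$. Straight flight then completes the capture. Thus:

**(T)** If $y\le0$ at some length after the start of a hard turn, the target is capturable.

## 3 Analysis of Capture with Time-Varying Speed

### 3.1 Capture Region for an Arbitrary Speed History

Fix $L>0$. The turning angle still available between $s$ and $L$ is

$$c(s)=\psi(L)-\psi(s).$$

Along any admissible path, define

$$W(s)=r\sin(\theta-c)+\int_s^L\sin c(\xi)\,d\xi. \tag{5}$$

Projection onto the final normal shows that $W(s)$ is the value of $y(L)$ obtained by flying a hard turn on $[s,L]$.

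Let $\sigma=\sigma(L)$ be the least number in $[0,L]$ such that $c(\sigma)\le\bar\theta(\sigma)+\pi/2$. It satisfies $\sigma<L$. The value of $W(\sigma)$ on the retreat is

$$\Phi(L)=\bar r(\sigma)\sin\big(\bar\theta(\sigma)-c(\sigma)\big)+\int_\sigma^L\sin c(s)\,ds. \tag{6}$$

**Theorem 1.** *In the model of Section 2, a state is capturable if and only if $\Phi(L)\le0$ for some $L>0$. In that case it is captured by a retreat up to $\sigma(L)$, a hard turn, and a straight segment. Moreover, if an admissible path first captures at length $L$, then $\Phi(L)\le0$.*

Sufficiency follows from (T). For necessity, fix an admissible path that first captures at $L$. Three lemmas show that $\Phi(L)\le0$.

**Lemma 1.** *Either $\Phi(L)\le0$, or there is $s_1\in(0,L)$ with $c(s_1)=\theta(s_1)+\pi/2$ and $W(s_1)\le0$.*

*Proof.* By Eq. (3),

$$W'=(\kappa-u)\,r\cos(\theta-c).$$

Both $W$ and $\theta-c$ tend to zero as $s\uparrow L$. Let $s_1\ge0$ be the least number such that $|\theta-c|<\pi/2$ on $(s_1,L)$. Then $W$ is nondecreasing on this interval, so $W(s_1)\le0$.

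If $s_1=0$, then $c(0)\le\theta_0+\pi/2$. Hence $\sigma=0$ and $\Phi(L)=W(0)\le0$.

If $s_1>0$, then $\theta(s_1)-c(s_1)=\pm\pi/2$. The plus sign would give $c(s_1)\le\pi/2$, and therefore $W(s_1)\ge r(s_1)>0$. So the minus sign holds. ∎

Assume the second alternative from now on. Put $E=3\pi/2-c$ and $E_+=\max\{E,0\}$, so that $E'=\kappa$ and $\sin c=-\cos E$. For $\delta\in[E_+(0),\pi]$, define

$$D_\delta(s)=\max\{\delta-\psi(s),\,E_+(s)\},\qquad F(\delta)=r_0\cos(\theta_0+\delta)-\int_0^L\cos D_\delta(s)\,ds. \tag{7}$$

**Lemma 2.** *There is $\delta\in[E_+(0),\pi]$ with $F(\delta)\le W(s_1)$.*

*Proof.* Let $\boldsymbol e$ be the unit vector from the target to $\boldsymbol r_m(s_1)$. Let $D(s)\in[0,\pi]$ be the angle between $\boldsymbol t_m(s)$ and $\boldsymbol e$, and put $\delta=D(0)$. Then $|D'|\le\kappa$ and

$$D(s_1)=\pi-\theta(s_1)=E(s_1).$$

Integrating the bound on $D'$ from each end of $[0,s_1]$ gives $D\ge D_\delta$ on that interval. In particular, $\delta\ge E_+(0)$. It also gives $E(s_1)\ge\max\{\delta-\psi(s_1),0\}$, so $D_\delta=E$ on $[s_1,L]$.

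The vector $\boldsymbol r_m(0)-\boldsymbol r_t$ makes the angle $\pi-\theta_0$ with $\boldsymbol t_m(0)$. By the triangle inequality for angles, its angle with $\boldsymbol e$ is at least $|\pi-\theta_0-\delta|$. Therefore

$$r(s_1)=(\boldsymbol r_m(0)-\boldsymbol r_t)\cdot\boldsymbol e+\int_0^{s_1}\cos D\,ds\le-r_0\cos(\theta_0+\delta)+\int_0^{s_1}\cos D_\delta\,ds.$$

Since $W(s_1)=-r(s_1)-\int_{s_1}^L\cos E\,ds$, the claim follows. ∎

**Lemma 3.** *The minimum of $F$ on $[E_+(0),\pi]$ equals $\Phi(L)$.*

*Proof.* The function $\psi+E_+$ increases strictly from $E_+(0)$ at $0$ to more than $\pi$ at $L$. So each $\delta$ corresponds to a unique $\tau\in[0,L)$ with $\delta=\psi(\tau)+E_+(\tau)$. Differentiating Eq. (7) gives

$$\frac{dF}{d\delta}=-r_0\sin(\theta_0+\delta)+\int_0^\tau\sin(\delta-\psi)\,ds.$$

Apply Eq. (3) to the retreat on $[0,\min\{\tau,s_a\}]$, with $\chi=\psi-\delta$. There $u+\chi'=0$, and two cases result.

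Case 1: for $\tau\le s_a$,

$$\frac{dF}{d\delta}=-\bar r(\tau)\sin\big(\bar\theta(\tau)+E_+(\tau)\big). \tag{8}$$

Case 2: for $\tau>s_a$,

$$\frac{dF}{d\delta}=\bar r(s_a)\sin\big(\delta-\psi(s_a)\big)+\int_{s_a}^\tau\sin(\delta-\psi)\,ds\ge0,$$

because $0\le\delta-\psi\le\pi$ on $[0,\tau]$.

By its definition, $\sigma$ is the least length at which $\bar\theta+E\ge\pi$. Hence $\tau_*=\min\{\sigma,s_a\}$ is the least length at which $\bar\theta+E_+\ge\pi$. Put $\delta_*=\psi(\tau_*)+E_+(\tau_*)$. If $\tau_*=0$, then $\delta_*=E_+(0)\le\pi$ by Lemma 2. If $\tau_*>0$, then Eq. (4) gives $\delta_*\le\pi-\theta_0$. Thus $\delta_*$ lies in the domain of $F$.

The angle in Eq. (8) lies in $(0,\pi)$ for $\tau<\tau_*$ and in $[\pi,2\pi]$ for $\tau>\tau_*$. Together with Case 2, this shows that $\delta_*$ minimizes $F$.

It remains to evaluate $F(\delta_*)$. We have $E(\sigma)\ge0$, with equality if $s_a<\sigma$. Consequently

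$$D_{\delta_*}=\begin{cases}\delta_*-\psi&\text{on }[0,\tau_*],\\ 0&\text{on }(\tau_*,\sigma),\\ E&\text{on }[\sigma,L].\end{cases}$$

So $D_{\delta_*}'$ equals the retreat command $u$ on $[0,\sigma]$. Eq. (3) with $\chi=3\pi/2-D_{\delta_*}$ now yields

$$\bar r(\sigma)\sin\big(\bar\theta(\sigma)-c(\sigma)\big)=r_0\cos(\theta_0+\delta_*)-\int_0^\sigma\cos D_{\delta_*}\,ds.$$

Adding $\int_\sigma^L\sin c\,ds=-\int_\sigma^L\cos E\,ds$ gives $\Phi(L)=F(\delta_*)$. ∎

The three lemmas prove Theorem 1. In particular, leaving the engagement plane or using further turns never enlarges the capture region.

### 3.2 Condition for Capture from Every State

Say that a speed history has *persistent capture* if every state is capturable from every starting length $s_0\ge0$, under the same bound $\kappa(s)$ for $s\ge s_0$. Define

$$G(L)=\int_0^L\sin\Big(\min\Big\{\psi(L)-\psi(s),\,\frac{3\pi}2\Big\}\Big)\,ds. \tag{9}$$

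**Theorem 2.** *In the model of Section 2, persistent capture holds if and only if $\inf_{L>0}G(L)=-\infty$.*

*Proof.* Suppose that $\inf G=-\infty$. Since $G(L)\ge-L$, the infimum is approached as $L\to\infty$. Also $\psi$ is unbounded, since otherwise the integrand would be nonnegative for all $s$ beyond a fixed length.

Start from any state at any $s_0$. By Eq. (4), the retreat reaches $\theta=\pi$ at a finite length $s_a$. For large $L$ we have $\sigma>s_a$ and $c(\sigma)=3\pi/2$. Since $\bar r(\sigma)=\bar r(s_a)+\sigma-s_a$, Eqs. (6) and (9) give

$$\Phi(L)=G(L)+s_a-\bar r(s_a). \tag{10}$$

This is negative for a suitable $L$, so Theorem 1 gives capture.

Conversely, assume persistent capture, and start at $s_0$ from the state $(1,\pi)$. Whether or not $c(s_0)\le3\pi/2$, Eq. (6) becomes

$$\Phi(L)=\sin\big(\min\{c(s_0),3\pi/2\}\big)+\int_{s_0}^L\sin\big(\min\{c,3\pi/2\}\big)\,ds.$$

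By Theorem 1, this is nonpositive for some $L>s_0$. For that $L$, the integral is at most $1$, and necessarily $c(s_0)>\pi$. Since $s_0$ is arbitrary, $\psi$ is unbounded.

Given $M>0$, choose $s_0$ with $\psi(s_0)\ge\psi(M)+\pi/2$, and take the corresponding $L$. The integrand of Eq. (9) equals $-1$ on $[0,M]$ and is nonpositive on $[M,s_0]$. Hence $G(L)\le1-M$. ∎

### 3.3 Critical Axial Acceleration and the Blind Zone

From now on $\alpha$ is constant and $v_m$ is locally Lipschitz. A constant axial acceleration $\dot v_m=a>0$ gives

$$R(s)=R_0+\lambda s,\qquad R_0=\frac{v_{m0}^2}{\alpha},\qquad \lambda=\frac{2a}{\alpha}. \tag{11}$$

Since $R'=2\dot v_m/\alpha$, a one-sided bound on $\dot v_m$ gives the same one-sided bound on $R$. Let $\lambda_*=0.2744106\ldots$ be the positive root of

$$\lambda e^{3\pi\lambda/2}=1. \tag{12}$$

Use complex coordinates with the missile initially at $0$, heading along the positive real axis. Under Eq. (11), a hard turn through the angle $\omega$ has $R=R_0e^{\lambda\omega}$ and ends at $R_0Z(\omega)$, where

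$$Z(\omega)=\frac{e^{(\lambda+i)\omega}-1}{\lambda+i}.$$

Direct calculation gives

$$e^{-i\omega}Z=\frac{g-if}{1+\lambda^2},\qquad \overline Z\,\frac{dZ}{d\omega}=\frac{e^{\lambda\omega}(g+if)}{1+\lambda^2}, \tag{13}$$

where

$$f=e^{\lambda\omega}-\cos\omega-\lambda\sin\omega,\qquad g=\lambda(e^{\lambda\omega}-\cos\omega)+\sin\omega.$$

**Lemma 4.** *Let $\lambda\ge\lambda_*$. The spiral $Z$ first meets the negative real axis at some $\omega_1\in(\pi,3\pi/2]$. Up to that point it is a polar graph $\rho(\theta)$, $0<\theta\le\pi$. The function $\rho$ is $C^1$ and nondecreasing, $\rho(0+)=0$, and*

$$\rho_\theta\Big(1-\frac{\sin\theta}{\rho}\Big)=\cos\theta+\lambda\rho. \tag{14}$$

*Furthermore, $\lambda\rho(\pi)\ge1$, with equality exactly when $\lambda=\lambda_*$.*

*Proof.* Since $e^{\lambda\omega}>1+\lambda\omega$, we have $f>0$ for $\omega>0$. So $\arg Z$ has a positive derivative, by Eq. (13). Also $\operatorname{Im}Z>0$ on $(0,\pi]$, while

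$$\operatorname{Im}Z(3\pi/2)=\frac{1-\lambda e^{3\pi\lambda/2}}{1+\lambda^2}\le0.$$

This gives $\omega_1$ and the polar graph.

Next, $g>0$ on $(0,\pi]$, and $g$ increases strictly with $\lambda$ for each $\omega>0$. For $\lambda=\lambda_*$ and $0\le w\le\pi/2$, Eq. (12) gives

$$g(3\pi/2-w)=e^{-\lambda w}+\lambda\sin w-\cos w\ge(1-\cos w)-\lambda(w-\sin w)\ge0.$$

The last inequality follows by differentiation, since $\sin w\ge1-\cos w$ and $\lambda_*<1$. Thus $g\ge0$ on $[0,3\pi/2]$ for all $\lambda\ge\lambda_*$, and $\rho$ is nondecreasing.

Finally, $dZ/d\omega=1+(\lambda+i)Z$ reads

$$\frac{d\rho}{d\omega}=\cos\theta+\lambda\rho,\qquad \frac{d\theta}{d\omega}=1-\frac{\sin\theta}{\rho},$$

which proves Eq. (14). At $\omega_1$, the first equation shows that $\lambda\rho(\pi)-1$ has the sign of $g(\omega_1)$. This is positive for $\lambda>\lambda_*$. For $\lambda=\lambda_*$ we have $\omega_1=3\pi/2$ and $g(\omega_1)=0$. ∎

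For $\lambda\ge\lambda_*$, define the *blind zone*

$$H_\lambda=\{(r,\theta):0<\theta\le\pi,\ 0<r<R_0\rho(\theta)\}.$$

As a set of target positions in the plane, it is the open heart-shaped region between the left and right hard turns. In space it is the corresponding solid of revolution.

**Theorem 3.** *Let $R_0>0$ and $\lambda>0$.*

*(a) If $\lambda<\lambda_*$ and $R(s)\le R_0+\lambda s$ for all $s$, persistent capture holds.*

*(b) If $\lambda\ge\lambda_*$ and $R(s)\ge R_0+\lambda s$ for all $s$, no state in $H_\lambda$ is capturable.*

*(c) If $\lambda\ge\lambda_*$ and $R(s)\le R_0+\lambda s$ for all $s$, every state outside $H_\lambda$ is capturable.*

*Hence, for constant $\dot v_m=a>0$, every state is capturable exactly when*

$$a<a_*=\tfrac12\lambda_*\alpha=0.137205\ldots\,\alpha,$$

*and for $a\ge a_*$ the uncapturable set is exactly $H_\lambda$.*

*Proof.* Decreasing $R$ only adds admissible paths. It therefore suffices to take $R=R_0+\lambda s$ in all three parts.

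(a) For large $L$, let $\sigma$ satisfy $c(\sigma)=3\pi/2$. Using the turn angle as the variable in Eq. (9) gives

$$G(L)=-\sigma-R(\sigma)\int_0^{3\pi/2}e^{\lambda\omega}\cos\omega\,d\omega=\frac{R_0}{\lambda}-R(\sigma)\,\frac{1-\lambda e^{3\pi\lambda/2}}{\lambda(1+\lambda^2)}. \tag{15}$$

This tends to $-\infty$ when $\lambda<\lambda_*$, so Theorem 2 applies.

(b) Along any admissible path, put $h=R(s)\rho(\theta)-r$. While $h>0$ we have $\theta>0$. Using Eqs. (2) and (14), together with $\rho_\theta\ge0$ and $Ru\le1$,

$$h'\ge\lambda\rho+\cos\theta-\rho_\theta+\frac{R\rho_\theta\sin\theta}{r}=\frac{\rho_\theta\sin\theta}{r\rho}\,h\ge0. \tag{16}$$

Thus $h(0)>0$ implies $h\ge h(0)$ as long as $r>0$. At capture, both $r$ and $\theta$ would tend to zero, and so would $h$. This is impossible.

(c) Write the target as $\mu R_0Z(\omega_0)$ with $\mu\ge1$ and $0<\omega_0\le\omega_1$. After a hard turn through $\omega_0$, Eq. (13) gives

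$$y=-\frac{(\mu-1)R_0f(\omega_0)}{1+\lambda^2}\le0.$$

The claim follows from (T). ∎

In (a) and (c), the path planned for $R_0+\lambda s$ is admissible for every history with $\dot v_m\le a$. No advance knowledge of the actual speed is needed.

For constant $a\ge a_*$, the missile never enters $H_\lambda$ and can reach every other point. So the least miss distance for a target in $H_\lambda$ is its distance to the boundary of $H_\lambda$.

The transition at $a_*$ is discontinuous. The planar blind zone is empty below $a_*$. At $a_*$ it extends $R_0/\lambda_*\approx3.64R_0$ behind the missile, and by Eqs. (12) and (13) its area is

$$\frac{R_0^2}{1+\lambda_*^2}\left[\frac{e^{2\lambda_*\omega}}{2\lambda_*}-e^{\lambda_*\omega}\sin\omega\right]_0^{3\pi/2}=\frac{R_0^2}{2\lambda_*^3}\approx24.2R_0^2. \tag{17}$$

The threshold also decides histories whose acceleration tends to $a_*$.

**Corollary 1.** *Persistent capture holds if $R(s)-\lambda_*s\to-\infty$. It fails if $R(s)-\lambda_*s$ is bounded below. In particular, if $\dot v_m-a_*$ is eventually nonnegative or eventually nonpositive, persistent capture holds exactly when*

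$$\int_0^\infty(a_*-\dot v_m)\,v_m\,dt=+\infty. \tag{18}$$

*Proof.* In the first case $\psi$ is unbounded. Hence the retreat from any state eventually has $\bar\theta=\pi$ and $\bar r=s-C$ for some constant $C$. Choose $s_1$ on this part so large that $R(s)\le\lambda_*(s-C)$ for all $s\ge s_1$. Apply Theorem 3(c) from $s_1$, with $R_0=\lambda_*(s_1-C)$. The state $(R_0/\lambda_*,\pi)$ is outside the blind zone by Lemma 4, so it is capturable.

In the second case, $R(s)\ge\lambda_*(s-C)$ for some $C$. Theorem 3(b) then applies from any $s_0>\max\{C,0\}$.

The last assertion follows from $\alpha(R-\lambda_*s)=v_{m0}^2-2\int_0^t(a_*-\dot v_m)v_m\,dt$. ∎

### 3.4 Performance Analysis of Saturated PPN

In the notation of Eq. (2), saturated PPN is

$$u=\min\Big\{\kappa,\ \frac{N\sin\theta}{r}\Big\}.$$

**Proposition 1.** *Let $N\ge2$.*

*(a) If the speed is nondecreasing and $r_0<2R(0)\sin\theta_0$, saturated PPN never captures.*

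*(b) Let $\dot v_m=a\ge a_*$ be constant. Each state with $0<\theta_0<\pi$ and $r_0>R_0\rho(\theta_0)$ is captured by saturated PPN for all sufficiently large $N$.*

*(c) Let $\dot v_m=a>a_*$ be constant. For every fixed $N$ and $r_0$, saturated PPN fails for all $\theta_0$ sufficiently close to $\pi$.*

*Proof.* (a) Put $P=r^2-2Rr\sin\theta$. While $P<0$, we have $N\sin\theta/r>1/R$, so $u=1/R$. Eq. (2) then gives $P'=-2R'r\sin\theta\le0$. Hence $P\le P(0)<0$, which excludes $r\to0$ at a finite length.

(b) In the proof of Theorem 3(c) we now have $\mu>1$. The hard turn therefore reaches $\theta=0$ at a positive distance from the target. Choose $s_1$ slightly before this point, so that $\theta(s_1)\le\pi/3$ and the quantity $b=2\sin\theta/r$ satisfies

$$b(s_1)<\min\{\kappa(s):s_1\le s\le s_1+2r(s_1)\}.$$

On $[0,s_1]$, $\sin\theta/r$ has a positive lower bound. For large $N$, saturated PPN thus coincides with the hard turn up to $s_1$.

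After $s_1$, as long as $b<\kappa$ and $\theta<\pi/2$, we have $u\ge b$. Therefore

$$\theta'=\frac b2-u\le0,\qquad b'=\frac{2\cos\theta}{r}(b-u)\le0.$$

Both conditions persist, and $r'\le-1/2$. Capture occurs within a further length $2r(s_1)$.

(c) For $\theta_0=\pi$, PPN flies straight, and $h=(R_0+\lambda s)\rho(\pi)-r_0-s$. By Lemma 4, this is positive at some finite length. The planar closed-loop equations are locally Lipschitz for $r>0$, so $h$ is also positive there for all nearby $\theta_0$. Eq. (16) then excludes capture. ∎

For constant $a<a_*$, PPN therefore loses states that another law can capture, whatever gain $N\ge2$ is used. For constant $a\ge a_*$, sufficiently large gains recover each state of the optimal region except possibly those on its boundary or on the ray $\theta_0=\pi$. For constant $a>a_*$, however, each fixed gain loses an unbounded set, although $H_\lambda$ is bounded.

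## 4 Numerical Examples

The values below are evaluations of the formulas above, not simulations.

### 4.1 Scenario 1: Different Axial Accelerations

Take $v_{m0}=500$ m/s, $r_0=20$ km and $\theta_0=120^\circ$, as in Ref. [3], and let $\alpha=25$ m/s². Then $R_0=10$ km and $a_*\approx3.430$ m/s².

For $N=3$, the peak curvature of unsaturated PPN given in Ref. [3] is $1.40\times10^{-4}$ m⁻¹. This exceeds $1/R_0$, so the state lies outside the region of Ref. [3] even at constant speed. Nevertheless, Theorem 3(a) shows that it is capturable for every history with $\dot v_m\le3.43$ m/s².

At $\lambda_*$, we have $|Z(\pi)|\approx3.248$ and $\arg Z(\pi)\approx105.3^\circ$. Since $\rho$ is nondecreasing, $R_0\rho(120^\circ)>32$ km, which exceeds $r_0$. By Theorem 3(b), no guidance law captures this target if $\dot v_m\ge3.44$ m/s² throughout the flight.

### 4.2 Scenario 2: Flight Path near the Threshold

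Let $\theta_0=\pi$ and $r_0<R_0/\lambda_*$, and let $\lambda\uparrow\lambda_*$ in Eq. (11).

For $0<c(0)\le\pi$, Eq. (6) gives $\Phi>0$. For $\pi\le c(0)\le3\pi/2$, Theorems 1 and 3 give $\Phi>0$ at $\lambda_*$, and by compactness this also holds for nearby $\lambda$. For larger $c(0)$ we have $\Phi=G-r_0$. By Theorem 1 and Eq. (15), any first capture length $L$ must then satisfy

$$R_0+\lambda L=e^{3\pi\lambda/2}R(\sigma)\ge e^{3\pi\lambda/2}\,\frac{(1+\lambda^2)(R_0-\lambda r_0)}{1-\lambda e^{3\pi\lambda/2}}.$$

When equality holds, the hard turn ends with the target straight ahead at the bounded distance $R(\sigma)\operatorname{Im}Z(3\pi/2)=R_0-\lambda r_0$. The shortest flight path therefore satisfies

$$L_{\min}\sim\frac{1+\lambda_*^2}{1+3\pi\lambda_*/2}\cdot\frac{R_0/\lambda_*-r_0}{\lambda_*-\lambda}\approx0.469\,\frac{R_0/\lambda_*-r_0}{\lambda_*-\lambda}.$$

These targets remain reachable below the threshold, but the required path length diverges as it is approached.

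## 5 Conclusion

For a lag-free missile with prescribed speed and bounded lateral acceleration, the largest capture region against a stationary target has been determined in the plane and in space. A retreat, a hard turn and a straight segment attain it. Under a constant lateral limit, a bound $\dot v_m\le a$ guarantees that every state is capturable exactly when $a<0.137205\ldots\,\alpha$. For constant acceleration at or above this value, no guidance law can enter an explicit region bounded by logarithmic spirals.

Indefinitely sustained acceleration is an idealization. For a finite burn with $\dot v_m\ge a\ge a_*$, Eq. (16) shows that $H_\lambda$ cannot be entered before burnout, and Theorem 1 decides capture over the complete speed history. Autopilot lag and drag that depends on the steering are not covered.
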